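# Cubic $P_*(\kappa)$ Complementarity Problems Are as Hard as Sink-of-Verifiable-Line for Every $\kappa>0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of complementarity problems (CPs) whose mapping is an explicit polynomial of fixed degree and is $P_*(\kappa)$ on all of $\Re^n$. A point on the central path is known, and the accuracy is given in binary. For fixed $\kappa$, the problem is solvable in polynomial time if $\kappa=0$ or if the degree is at most two. We show that all other cases are equivalent to the promise problem Sink-of-Verifiable-Line. The reduction to cubic CPs is deterministic and allows exponentially small $\kappa$; the converse reduction is randomized. Thus a polynomial-time algorithm for cubic CPs, for any one $\kappa>0$, would solve all $P$-matrix linear CPs in polynomial time. No such algorithm exists if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. When no starting point is supplied, the same hardness holds for merely finding a feasible point.

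## 1 Introduction

Given $f:\Re^n\to\Re^n$, the complementarity problem is

$$\text{(CP)}\qquad \text{find } x\ge 0 \text{ with } f(x)\ge 0 \text{ and } x_if_i(x)=0 \text{ for all } i.$$

The class of $P_*(\kappa)$ mappings is the usual setting for interior point methods (IPMs) beyond monotone problems. The parameter $\kappa\ge0$ bounds the *handicap*, and $\kappa=0$ means that $f$ is monotone.

For linear CPs (LCPs), Kojima, Megiddo, Noma and Yoshise [10] obtained a running time polynomial in the input length and $\kappa$. The dependence on $\kappa$ has recently been improved by E.-Nagy and Végh [5] and by Ma, Végh and Vladu [12].

For nonlinear CPs, the polynomial iteration bounds of Jansen et al. [9] and of Peng, Roos, Terlaky and Yoshise [14] require a scaled or relative Lipschitz condition as well. They also require a strictly feasible starting point, and [14] asks whether one can be found easily. Homogeneous models that avoid such a point were studied by Lešaja [11] and Yoshise [17].

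It is natural to suspect that the smoothness conditions serve only the analysis of Newton's method. Monotone problems can be solved without them by the ellipsoid method [13], and convex polynomials can be minimized over polyhedra in polynomial time [16]. One might therefore expect a small handicap to suffice, at least for polynomials of low degree. We show that it does not, subject to a standard hardness assumption.

Let $e$ be the all-one vector. Call $x$ an *$\epsilon$-solution* if

$$x\ge0,\qquad f(x)\ge-\epsilon e,\qquad x_if_i(x)\le\epsilon\quad\text{for all } i.$$

For fixed $d$ and $\kappa$, we compare the following two problems.

**CP$(d,\kappa)$.** The input is a rational $\epsilon>0$ and the rational coefficients of a polynomial mapping $f$ of degree at most $d$, all in binary. It is promised that $f$ is $P_*(\kappa)$ on $\Re^n$ and that $f(e)=e$, so $e$ lies on the central path. Find an $\epsilon$-solution.

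**Sink-of-Verifiable-Line (SVL).** The input consists of $w_0\in\{0,1\}^\ell$ and Boolean circuits $S(w,i)$ and $V(w,i)$, where $i$ has $m$ bits. Put $w_{i+1}=S(w_i,i)$. It is promised that $V(w,i)=1$ exactly when $w=w_i$. Find the *sink* $w_{2^m-1}$.

SVL originates in [1, 4]; a line of any other length is padded by repeating its last vertex. Bitansky, Paneth and Rosen [4] proved that SVL has no polynomial-time algorithm, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions.

Our main result, Theorem 4.6, is that **CP$(d,\kappa)$ is equivalent to SVL whenever $d\ge3$ and $\kappa>0$**, with a randomized reduction in the direction from the CP to SVL. In all other cases it is solvable in polynomial time. The hard instances contain no circuits or oracles: they are lists of coefficients of cubic polynomials. We know of no earlier hardness theorem for polynomial CPs of bounded handicap. The closest result in spirit is the CLS-completeness of finding KKT points of nonconvex quadratic programs [6], where no generalized monotonicity is imposed.

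Several ingredients have predecessors. Positivity of the leading principal minors of a Jacobian is Samuelson's condition [15], and its use with a graded scaling resembles the Fisher–Fuller theorem [8]. Our encoding of a line is a smooth version of the midpoint recursion in [3, 7]. The identity that lowers degrees comes from Bass, Connell and Wright [2]. We pass from Jacobians to mappings by a lemma of [14].

The main difficulty is that the $P_*(\kappa)$ inequality must hold at *every* point. This includes points where the variables representing a computation are inconsistent or arbitrarily large.

Section 2 gives preliminary results and a congruence that makes the handicap small. Section 3 encodes a line in a differentiable mapping. Section 4 lowers the degree to three and derives the complexity results. Section 5 contains concluding remarks.

## 2 Preliminary Results on $P_*(\kappa)$ Mappings

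Norms are Euclidean or spectral unless marked otherwise, and $t_+=\max(t,0)$. For $u,w\in\Re^n$, put

$$Q_\kappa(u,w)=u^Tw+4\kappa\sum_i(u_iw_i)_+=(1+2\kappa)u^Tw+2\kappa\sum_i|u_iw_i|.$$

As a function of each product $u_iw_i$, this has slope between $1$ and $1+4\kappa$. Moreover,

$$Q_\kappa(u,w)\le(1+4\kappa)\sum_i(u_iw_i)_+\le(1+4\kappa)\|u\|\|w\|. \tag{1}$$

**Definition 2.1** *A mapping $f$ is $P_*(\kappa,\beta)$ if $Q_\kappa(x-x',f(x)-f(x'))\ge\beta\|x-x'\|^2$ for all $x,x'\in\Re^n$. It is $P_*(\kappa)$ if this holds with $\beta=0$.*

**Lemma 2.2** *Let $f:\Re^n\to\Re^n$ be continuously differentiable.*

*(i) $f$ is $P_*(\kappa)$ if and only if $Q_\kappa(u,\nabla f(x)u)\ge0$ for all $x,u$.*

*(ii) If $\beta\ge0$ and $Q_\kappa(u,\nabla f(x)u)\ge(1+4\kappa)\beta\|u\|^2$ for all $x,u$, then $f$ is $P_*(\kappa,\beta)$.*

**Proof:** Part (i) is Lemma 2.12 of [14]. In (ii), the upper bound on the slope shows that (i) applies to $f(x)-\beta x$. The lower bound on the slope then gives the assertion for $f$. □

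**Proposition 2.3** *A polynomial mapping of degree at most two that is $P_*(\kappa)$ on $\Re^n$ is affine.*

**Proof:** Let $t_{ijk}=\partial_j\partial_kf_i$. Fix $k$ and let $M=(t_{ijk})_{ij}$. Letting $x$ tend to infinity in both directions along the $k$-th axis gives $Q_\kappa(u,\pm Mu)\ge0$ for all $u$.

Unit vectors show that $M_{ii}=0$. Sums of two unit vectors then show that $\operatorname{sign}M_{ij}=-\operatorname{sign}M_{ji}$. Hence $s_{ijk}=\operatorname{sign}t_{ijk}$ is antisymmetric in its first two indices and symmetric in its last two. Therefore

$$s_{ijk}=-s_{jik}=-s_{jki}=s_{kji}=s_{kij}=-s_{ikj}=-s_{ijk},$$

and all second derivatives vanish. □

**Definition 2.4** *Let $B\ge1$. A continuously differentiable $H:\Re^n\to\Re^n$ is $B$-factorable if, at every point, $\nabla H=LDU$, where $L$ and $U$ are unit lower and upper triangular with entries of modulus at most $B$, and $D$ is positive diagonal. The diagonal entries of $D$ are the pivots.*

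No upper bound on the pivots is required. This is what allows mappings of cubic growth.

Let $A$ be the symmetric Cauchy matrix with $A_{ij}=1/(n+i+j)$. Then $\|A\|\le1$, and every square submatrix of $A$ is nonsingular. By Cramer's rule, any $n$ rows of $\binom IA$ form a matrix whose inverse has $\infty$-norm at most some $\Gamma=2^{\mathrm{poly}(n)}$. Put $c_n=1/(n\Gamma^2)$.

**Lemma 2.5** *Let $H$ be $B$-factorable with pivots at least $p_0\ge0$. Let $0<\kappa\le1$ and $0<t\le\kappa c_n/(10nB)$. Define*

$$\Lambda=\operatorname{diag}(t,t^2,\dots,t^n),\qquad W=\Lambda A,\qquad f(x)=W^TH(Wx).$$

*Then, for all $x,u$,*

$$Q_\kappa(u,\nabla f(x)u)\ge\tfrac12\kappa c_n^2t^{2n}p_0\|u\|^2.$$

*In particular, $f$ is $P_*(\kappa)$.*

**Proof:** For $u\ne0$, fewer than $n$ of the $2n$ entries of $(u,Au)$ have modulus below $\|u\|_\infty/\Gamma$. The analogous statement holds for $(Ay,y)$. Some position is therefore large in both vectors, which gives

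$$\sum_i|u_i(Ay)_i|+\sum_i|(Au)_iy_i|\ge c_n\|u\|\|y\|. \tag{2}$$

Put $\alpha=\kappa c_n/10$. We have $\Lambda L\Lambda^{-1}=I+E$ and $\Lambda^{-1}U\Lambda=I+E'$, where $\|E\|,\|E'\|\le nBt\le\alpha$. Define

$$p=(I+E')Au,\qquad y=\Lambda D\Lambda p,\qquad w=A(I+E)y=\nabla f(x)u.$$

Then $p_iy_i\ge0$, $\|p-Au\|\le\alpha\|u\|$ and $\|w-Ay\|\le\alpha\|y\|$. These facts and (2) imply

$$u^Tw\ge p^Ty-2\alpha\|u\|\|y\|,\qquad p^Ty+\sum_i|u_iw_i|\ge(c_n-2\alpha)\|u\|\|y\|.$$

Since $p^Ty\ge0$, we obtain

$$Q_\kappa(u,w)\ge(2\kappa c_n-10\alpha)\|u\|\|y\|=\kappa c_n\|u\|\|y\|.$$

Finally, $\|y\|\ge t^{2n}p_0\|p\|$ and $\|p\|\ge\frac12\|Au\|\ge\frac12c_n\|u\|$. □

We will also use Hadamard's theorem in the following form. If $g:\Re^N\to\Re^N$ is continuously differentiable and $\|(\nabla g)^{-1}\|\le1/\beta$ everywhere, then $g$ is bijective and $g^{-1}$ is $(1/\beta)$-Lipschitz.

## 3 A Factorable Mapping for a Verifiable Line

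Let $\sigma$ denote the input length, including that of $\kappa$. By padding, we may assume that $\sigma$ exceeds any given absolute constant.

A positive number is *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}(\sigma)}$, where the polynomial is fixed by the construction. A product of polynomially many numbers with a common moderate bound is moderate. Parameters chosen "large enough" or "small enough" below are moderate powers of two.

A *spline circuit* is a sequence of gates. Each gate computes either a rational polynomial of degree at most three in the inputs and earlier values, or $(t_+)^2$ for one such value $t$. The circuit is *tame* if its description has polynomial length and all its values are moderately bounded on every ball of moderate radius about the origin.

**Lemma 3.1** *Given an SVL instance, one can construct in polynomial time a tame circuit for a mapping $G:\Re^N\to\Re^N$, $N=m\ell$, with the following properties.*

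*(i) $G$ is $B$-factorable for a moderate $B$, and all its pivots equal one.*

*(ii) $G$ has a Boolean zero $z^*$ whose first $\ell$ coordinates form the sink.*

**Proof:** Define

$$\rho(t)=18\left[(t-\tfrac13)_+^2-2(t-\tfrac12)_+^2+(t-\tfrac23)_+^2\right],\qquad \theta(t)=1-\rho(t/3).$$

Both functions are continuously differentiable with values in $[0,1]$. The function $\rho$ is $0$ for $t\le1/3$ and $1$ for $t\ge2/3$. The function $\theta$ is $1$ for $t\le1$ and $0$ for $t\ge2$. Put $\phi(a)=\sum_ia_i^2(1-a_i)^2$. Extend $S$ and $V$ to arguments in $[0,1]$ by writing them with NAND gates and evaluating each as $1-ab$.

Write $z=(z_1,\dots,z_m)$ with $z_k\in\Re^\ell$. Starting with $y_m=w_0$, compute for $k=m,\dots,1$

$$
\begin{aligned}
r_k&=\rho(z_k)\quad\text{(componentwise)},\\
s_k&=\theta(100\phi(z_k))\,V(r_k;\,b_m,\dots,b_{k+1},1,0,\dots,0),\\
b_k&=\rho(s_k),\\
y_{k-1}&=b_kr_k+(1-b_k)y_k.
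\end{aligned}
$$

Here the bits of an index are listed from the most significant one. Put $o=S(y_0;b_m,\dots,b_1)$ and $\tau_j=4^{-j-4}$. For $j=1,\dots,m$, compute

$$E_j=\sum_{k>j}s_k(1-s_k)+\sum_{k<j}\|G_k\|^2,$$

$$G_j=z_j-\theta(E_j/\tau_j)\Big[\theta(s_j/\tau_j)\,o+\big(1-\theta(s_j/\tau_j)\big)r_j\Big]. \tag{3}$$

All entries of $r_k,s_k,b_k,y_k,o$ and $z_j-G_j$ lie in $[0,1]$, so this is a tame circuit.

Whenever $b_m,\dots,b_{k+1}$ are Boolean, put

$$i_k=\sum_{l>k}b_l2^{l-1},\qquad \omega_k=w_{i_k+2^{k-1}}.$$

In that case the following hold.

(a) If $s_k>0$, then $\phi(z_k)<1/50$. Thus $r_k$ is Boolean, and the promise gives $r_k=\omega_k$.

(b) If $\|z_k-\omega_k\|\le1/20$, then $r_k=\omega_k$ and $\phi(z_k)<1/100$. Thus $s_k=1$.

(c) We have $y_k=w_{i_k}$, also for $k=0$. This follows from (a) by downward induction.

We claim that the bracket in (3) equals $\omega_j$ whenever $E_j<2\tau_j$. We use induction on $j$. For $k>j$ we have $s_k(1-s_k)<2/9$, so $b_k$ is Boolean and $\omega_j$ is defined. If the coefficient of $r_j$ in the bracket is nonzero, then $s_j>0$, and $r_j=\omega_j$ by (a).

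If the coefficient of $o$ is nonzero, then $s_j<2\tau_j$ and $b_j=0$. We show successively that $s_k=1$ for $k=j-1,\dots,1$. Once this is known for the indices between $k$ and $j$, we have

$$E_k\le E_j+s_j<4\tau_j\le\tau_k.$$

The claim for $k$ gives $G_k=z_k-\omega_k$. Since $\|G_k\|^2\le E_j<1/400$, property (b) yields $s_k=1$. Hence $i_0=i_j+2^{j-1}-1$, and $o=\omega_j$ by (c). This proves the claim.

Consequently,

$$G_j=z_j-F_j(G_1,\dots,G_{j-1};\,z_{j+1},\dots,z_m),\qquad F_j=\theta(E_j/\tau_j)\,\omega_j, \tag{4}$$

where $F_j=0$ if $\omega_j$ is undefined. Regard the $G_k$ in $F_j$ as independent arguments. The vector $\omega_j$ is locally constant on a neighborhood of the support of $\theta(E_j/\tau_j)$. Thus $F_j$ is continuously differentiable.

Its derivatives are moderately bounded on the whole space. Indeed, $\theta(100\phi(\cdot))$ is supported near the Boolean vectors, the NAND gates have arguments in $[0,1]$, and $\|G_k\|\le1$ on the support of $F_j$. Differentiating (4) gives

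$$\nabla G=(I+\partial_GF)^{-1}(I-\partial_zF).$$

The matrices $\partial_GF$ and $\partial_zF$ are strictly lower and strictly upper triangular, respectively. This proves (i).

For (ii), take $z_k^*=w_{2^m-2^{k-1}}$. Then all $s_k$ equal one and $z_k^*=\omega_k$. Equation (4) gives $G_1=\dots=G_m=0$ in turn. □

## 4 Complexity of Polynomial $P_*(\kappa)$ CPs

We first describe how polynomial equations represent a computation. We then replace a tame circuit by a factorable cubic mapping. The last two subsections apply this to CPs and to their starting points.

### 4.1 Ingredients for lowering the degree

A *network* with input $x\in\Re^N$ consists of variables $v_1,\dots,v_q$ and polynomials

$$h_k(x,v_1,\dots,v_k)\qquad\text{with}\qquad \partial h_k/\partial v_k\ge1\ \text{ everywhere}.$$

The equations $h=0$ determine a continuous function $v(x)$, which we call the *evaluation* of the network.

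At any point $(x,v)$, whether or not $h=0$ there, define the *slopes* $dv_k\in\Re^{1\times N}$ recursively by $dx=I$ and $dh_k=0$. The operator $d$ extends to polynomials by the chain rule. Thus it differentiates along the level set of $h$ through the given point.

A network of polynomial size is *regular* if all partial derivatives of each $h_k$ are bounded in modulus, everywhere, by a moderate multiple of $\partial h_k/\partial v_k$. All slopes of a regular network are then moderately bounded everywhere.

Let $a$ be a vector of inputs and earlier variables, and let $p$ be a polynomial. An *explicit gate* has $h=v-p(a)$. The corresponding *damped gate*, with parameter $0<\eta\le1$, has

$$h=v\big(1+\eta(v^2+\|a\|^2)\big)-p(a),\qquad dv=\frac{\nabla p(a)-2\eta va^T}{1+\eta(3v^2+\|a\|^2)}\,da. \tag{5}$$

Since $2|v|\|a\|\le3v^2+\|a\|^2$, we have

$$\|dv\|\le(1+\|\nabla p\|)\|da\|,\qquad \|dv-\nabla p\,da\|\le\eta(3v^2+\|a\|^2)(1+\|\nabla p\|)\|da\|. \tag{6}$$

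If $\deg p\le3$, then $\nabla p$ grows at most quadratically. Such damped gates are therefore cubic and regular, provided that $\eta$ is moderate and the coefficients of $p$ are moderately bounded.

**Lemma 4.1** *Let $g:\Re^N\to\Re^N$ be computed by a tame circuit, and let $R,\alpha$ be moderate. One can construct a regular cubic network, a vector $\hat g$ of $N$ of its variables, and a moderate $\gamma$ such that*

$$\|x\|\le R,\ \ \|h(x,v)\|\le\gamma\quad\Longrightarrow\quad\|\hat g-g(x)\|\le\alpha,\ \ \|d\hat g-\nabla g(x)\|\le\alpha.$$

**Proof:** Let $B-1$ bound all values of the circuit on the ball. For arguments bounded by $B$, each gate and its gradient have moderate Lipschitz constants. Suppose that every gate is perturbed by at most $\eta'$ in value and in gradient. Induction through the circuit bounds the errors in all values and chain-rule derivatives by a moderate multiple of $\eta'$, as long as this bound is below one. We apply this observation twice.

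First we remove the spline gates. Let $\pi_k$ be the $k$-th iterate of $\pi(t)=(3t-t^3)/2$. It is odd, and it is increasing and concave on $[0,1]$. On that interval,

$$1-\pi(t)=(1-t)^2(1+t/2)\le(1-t)^{3/2}.$$

Hence $t(1-\pi_k(t))\le(2/3)^k$. By concavity,

$$\tfrac12t^2\pi_k'(t)\le t\big(1-\pi_k(t/2)\big)\le2(2/3)^k.$$

It follows that $\frac12t^2(1+\pi_k(t/B))$ approximates $(t_+)^2$ on $[-B,B]$, in value and derivative, within $3B^2(2/3)^k$. A polynomially bounded $k$ therefore gives an approximating circuit with only polynomial gates and with moderately bounded values on the ball.

Next we damp all its gates. If $|h|\le\gamma\le1$ in (5), then $|v|\le|p(a)|+1$. Thus $|v-p(a)|$ is at most $\gamma$ plus a moderate multiple of $\eta$. By (5), the error in the gradient of the gate is at most a moderate multiple of $\eta$. It remains to take $\eta$ and $\gamma$ small enough. □

**Lemma 4.2** *Let $P$ be a vector of polynomials of degree at most seven in the inputs and variables of a network. One can append, in polynomial time, $16$ layers of explicit gates of degree at most three, each layer depending only on what precedes it. The last layer $y^0$ equals $P$ on evaluations, and $dy^0=dP$ at every point.*

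**Proof:** Begin with the single layer $y^0=P$. Suppose that the largest degree of an appended gate is $k\ge4$. Write each monomial of degree $k$ as $p_1p_2$ with $\deg p_1=2$. In a new layer immediately before its gate, insert gates $t_1=p_1$ and $t_2=p_2$. As in [2], replace the monomial by

$$t_1p_2+t_2p_1-t_1t_2=p_1p_2-(t_1-p_1)(t_2-p_2).$$

Evaluations are unchanged. Slopes are unchanged at every point, because $d(t_1-p_1)=d(t_2-p_2)=0$.

One such round lowers the largest degree, doubles the number of layers, and multiplies the number of monomials by at most five. Four rounds suffice. Empty layers are allowed. □

### 4.2 Reduction to a cubic mapping

A matrix $M$ has *margin* $\beta$ if $\max_iu_i(Mu)_i\ge\beta\|u\|^2$ for all $u$. If $\beta>0$, every principal submatrix of $M$ is a $P$-matrix with smallest singular value at least $\beta$. Hence its principal minors of order $k$ are at least $\beta^k$.

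**Theorem 4.3** *Let $g:\Re^N\to\Re^N$ be computed by a tame circuit. Suppose that $\nabla g$ everywhere has norm at most one and a moderate margin $\beta$. Let $r\ge1$ and $\zeta\le1$ be moderate.*

*One can construct in polynomial time a cubic network with a vector $y$ of $N$ of its variables, and a moderate $\lambda$, with the following properties. Put*

$$H(v,x)=\big(h(x,v),\ \lambda x+y\big),$$

*where the network variables and equations are listed in reverse order of creation.*

*(i) $H$ is $B$-factorable with pivots at least $1/B$, for a moderate $B$.*

*(ii) On evaluations, $\|\lambda x+y(x)-g(x)\|\le\zeta$ for $\|x\|\le r$.*

*(iii) The first component of $H$ is at least one at the first unit vector.*

**Proof:** Put $\lambda=\zeta/(4r)$ and $\delta=\lambda\beta^2/(32N)$. Choose moderate numbers $M_0,Y,R_0$ with

$$M_0\ge r+1+\max_{\|x\|\le r}\|g(x)\|,\qquad \frac{2^{\sigma+1}\sqrt N M_0^3}{Y^2}\le\frac\zeta4,\qquad \frac{2^{\sigma}\sqrt N\,Y}{R_0}\le\frac\delta2. \tag{7}$$

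In particular, $R_0\ge Y\ge r$.

*Step 1: detecting inconsistent values.* Apply Lemma 4.1 with $R=R_0$ and $\alpha=\min(\beta/2,\zeta/4)$. Denote its variables by $v^1$ and its equations by $h^1$. Let $B_1$ be a moderate global bound on the norm of $M=d\hat g$. Choose $K\ge\sqrt NB_1/\gamma^2$ and set

$$P=\hat g+K\|h^1\|^2x.$$

This has degree at most seven and equals $\hat g$ on evaluations. Since $dh^1=0$,

$$dP=M+K\|h^1\|^2I \tag{8}$$

at every point. Inconsistent values thus add a large multiple of the identity to the slope.

*Step 2: lowering the degree.* Append the layers $v^2,\dots,v^{17}=y^0$ of Lemma 4.2. Put $a^0=x$ and $a^l=(x,v^1,\dots,v^l)$. For $l\ge2$, damp each gate of layer $l$ with argument $a^{l-1}$ and a parameter $\eta$ that will be chosen last.

Applying (6) to these $16$ layers gives an absolute integer $\nu$ and a moderate $B_2$, both independent of $\eta$, such that everywhere

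$$\|da^l\|\le B_2(1+\|a^{l-1}\|)^\nu\quad(1\le l\le17),\qquad \|dy^0-dP\|\le\eta B_2(1+\|a^{17}\|)^\nu. \tag{9}$$

For $\|x\|\le r$, the evaluations of all these variables also have a moderate bound independent of $\eta$, since $h=0$ in (5) implies $|v|\le|p(a)|$.

*Step 3: suppressing errors at large values.* Choose an integer $T\ge\nu$, polynomially bounded in $\sigma$, with $2^{-T}B_1\le\delta$. By our convention on $\sigma$, we have $T+17\nu\le2^\sigma$.

Pass each component of $y^0$ through a chain of new gates. A gate of *type $l$* with input $t'$ and output $t$ has the equation

$$t\left(1+\frac{t^2}{Y^2}+\frac{\|a^l\|^2}{R_l^2}\right)-t'=0. \tag{10}$$

The chain consists of $\nu$ gates of type $17$, then $\nu$ of type $16$, and so on down to type $1$, followed by $T$ gates of type $0$. The numbers $R_1,\dots,R_{17}\ge1$ are chosen below. Let $y$ collect the final outputs.

These gates are cubic and regular. The last one created gives (iii). Differentiating (10), we obtain

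$$\|dt-c\,dt'\|\le\frac Y{R_l}\|da^l\|,\qquad c=\left(1+\frac{3t^2}{Y^2}+\frac{\|a^l\|^2}{R_l^2}\right)^{-1}. \tag{11}$$

For $l\ge1$, an error created by a gate of type $l$ passes through at least $\nu$ gates of type $l-1$. These cancel its growth in (9), because

$$(1+\|a\|)^\nu\big(1+\|a\|^2/R^2\big)^{-\nu}\le(2R)^\nu\qquad(R\ge1).$$

Likewise, the error $dy^0-dP$ passes through the gates of type $17$. Hence

$$dy=C\,dP+E, \tag{12}$$

where $C$ is diagonal with $0<C_{ii}\le(1+\|x\|^2/R_0^2)^{-T}$, and at every point

$$\|E\|\le\sqrt N\left[\frac{TY}{R_0}+\sum_{l=1}^{17}\frac{\nu YB_2(2R_{l-1})^\nu}{R_l}+\eta B_2(2R_{17})^\nu\right].$$

The first term contributes at most $\delta/2$ by (7). Choose $R_1,\dots,R_{17}$ successively large enough, and then $\eta$ small enough, that $\|E\|\le\delta$. The number of layers is constant, so all these parameters are moderate.

In making these choices we also ensure that, on evaluations with $\|x\|\le r$,

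$$\|a^l\|/R_l\le M_0/Y\quad(0\le l\le17),\qquad \|y^0-\hat g\|\le\zeta/4.$$

For $l=0$ this already follows from (7). Each gate (10) then satisfies $|t|\le|t'|\le M_0$ and $|t-t'|\le2M_0^3/Y^2$. Thus $\|y-y^0\|\le\zeta/4$. Together with $\|\hat g-g\|\le\zeta/4$ and $\lambda\|x\|\le\zeta/4$, this proves (ii).

*Step 4: the margin.* By (8) and (12),

$$Z:=\lambda I+dy=\lambda I+C\big(M+K\|h^1\|^2I\big)+E.$$

We show that $Z-E$ has margin $2\delta$ at every point. Let $\|u\|=1$.

- If $\|x\|\le R_0$ and $\|h^1\|\le\gamma$, then $\|M\|\le2$, and some $i$ has $u_i(Mu)_i\ge\beta/2$. For this index $|u_i|\ge\beta/4$, so $u_i((Z-E)u)_i\ge\lambda\beta^2/16\ge2\delta$.
- If $\|h^1\|>\gamma$, choose $i$ with $|u_i|$ maximal. Since $K\|h^1\|^2\ge\sqrt N\|M\|$, we get $u_i((Z-E)u)_i\ge\lambda/N\ge2\delta$.
- If $\|x\|>R_0$, then $\|CM\|\le2^{-T}B_1\le\delta$. The same choice of $i$ gives at least $\lambda/N-\delta\ge2\delta$.

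Therefore $Z$ has margin $\delta$. It is moderately bounded because the network is regular. The entries of its triangular factors and its pivots are ratios of minors. Hence $Z=L_2D_2U_3$, with moderately bounded unit triangular factors and moderate pivots.

*Step 5: the factorization.* In the prescribed order,

$$\nabla H=\begin{pmatrix}D_1U_1&D_1U_2\\ J&\lambda I\end{pmatrix}.$$

Here $D_1\ge I$ is diagonal, $U_1$ is unit upper triangular, and $J$ selects the variables $y$. Regularity bounds $U_1$ and $U_2$, and hence $U_1^{-1}$, moderately. Since $dv=-U_1^{-1}U_2$, the Schur complement of the first block is $Z$. Thus

$$\nabla H=\begin{pmatrix}I&0\\ JU_1^{-1}D_1^{-1}&L_2\end{pmatrix}\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix}\begin{pmatrix}U_1&U_2\\0&U_3\end{pmatrix}, \tag{13}$$

which proves (i). □

### 4.3 Complexity of the CP

**Theorem 4.4** *Given an SVL instance and a rational $\kappa\in(0,1]$, one can construct in deterministic polynomial time a cubic mapping $f:\Re^n\to\Re^n$ and positive rationals $\beta,\varrho,\epsilon$ with the following properties.*

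*(i) $f$ is $P_*(\kappa,\beta)$ on $\Re^n$, and $f(e)=e$.*

*(ii) $f$ has a zero $x^*\in[\frac12,\frac32]^n$, which is the only solution of the CP.*

*(iii) The sink can be computed in polynomial time from any rational $x$ with $\|x-x^*\|\le\varrho$.*

*(iv) Every $\epsilon$-solution lies within distance $\varrho$ of $x^*$.*

**Proof:** Apply Lemma 2.5, with handicap parameter $1$, to the mapping $G$ of Lemma 3.1. After multiplication by a small constant $c>0$, we obtain

$$g(\chi)=cW_1^TG(W_1\chi),\qquad \|\nabla g\|\le1.$$

By (1), $\nabla g$ has a moderate margin $\beta_1$. The mapping $g$ has a tame circuit and vanishes at $\chi^*=W_1^{-1}z^*$.

Apply Theorem 4.3 with $r\ge\sqrt N\|W_1^{-1}\|+1$ and $\zeta=\beta_1/8$. By Hadamard's theorem, the continuous mapping

$$\chi\mapsto g^{-1}\big(g(\chi)-\lambda\chi-y(\chi)\big)$$

sends the ball of radius $1/8$ about $\chi^*$ into itself. Brouwer's theorem gives a fixed point $\hat\chi$, and $(v(\hat\chi),\hat\chi)$ is a zero of $H$.

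Now apply Lemma 2.5 to $H$ with the given $\kappa$, and put $f_0(\xi)=W^TH(W\xi)$. By Lemma 2.2, $f_0$ is $P_*(\kappa,\beta_0)$ for a moderate $\beta_0$. It has the zero $\xi^*=W^{-1}(v(\hat\chi),\hat\chi)$, and (1) gives $\|\xi^*\|\le5\|f_0(0)\|/\beta_0$.

Since $\|W\|,\|W_1\|\le1$, any point within $1/8$ of $\xi^*$ yields, by a known linear map, a point within $1/4$ of $z^*$. Rounding then gives the sink.

It remains to normalize the starting point. Let $W\xi^0$ be the first unit vector, and put $H^0=H(W\xi^0)$. This vector does not depend on the parameter $t$ of Lemma 2.5, and $H^0_1\ge1$. Hence

$$(f_0(\xi^0))_i=\sum_jA_{ij}t^jH_j^0\ge t\left(\frac1{3n}-t\|H^0\|_\infty\right).$$

We take $t$ small enough that the right side is positive. Put $\Delta=\operatorname{diag}(f_0(\xi^0))^{-1}$ and

$$f(x)=\Delta f_0\big(\xi^0+R\Delta(x-e)\big).$$

Then $f(e)=e$. For $R$ large enough, the zero $x^*=e+R^{-1}\Delta^{-1}(\xi^*-\xi^0)$ lies in $[\frac12,\frac32]^n$. This change of variables divides every product in Definition 2.1 by $R$. Thus (i) and (iii) hold with moderate $\beta$ and $\varrho$. All coefficients of $f$ can be expanded in polynomial time.

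At an $\epsilon$-solution we have $(x_i-x_i^*)f_i(x)\le3\epsilon$ for every $i$. By (1),

$$\beta\|x-x^*\|^2\le15n\epsilon.$$

Taking $\epsilon=0$ proves uniqueness, and taking $\epsilon=\beta\varrho^2/(15n)$ proves (iv). □

For the converse we discretize a central path. A random shift makes the rounding unambiguous.

**Lemma 4.5** *For fixed $d$ and $\kappa$, a randomized polynomial-time procedure transforms an instance of CP$(d,\kappa)$ into circuits $S,V$ and a string $w_0$. With probability at least $2/3$, these satisfy the SVL promise and their sink gives an $\epsilon$-solution.*

**Proof:** We may assume $\epsilon\le1$. Put $R=2n(1+4\lceil\kappa\rceil)$, $\lambda=\epsilon/(4R)$ and $f_\lambda(x)=f(x)+\lambda(x-e)$. This mapping is $P_*(\kappa,\lambda)$, and $f_\lambda(e)=e$.

A strictly feasible CP with a continuously differentiable $P_*(\kappa)$ mapping has a central path [14, Proposition 2.15]. Thus, for each $\mu\in[\epsilon/4,1]$, there is a positive zero $x(\mu)$ of

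$$\Psi_\mu(x)=f_\lambda(x)-\mu x^{-1},$$

where the inverse is componentwise. Write $s=f_\lambda(x(\mu))$. We have $(x_i-1)(s_i-1)=1+\mu-x_i-s_i\le2$, so comparison with $e$ gives $e^T(x+s)\le R$. Hence $\mu/R\le x_i(\mu)\le R$, and $x(\epsilon/4)$ is an $(\epsilon/2)$-solution for $f$.

Each function $-\mu/x_i$ is increasing. Therefore (1) gives, for all $x>0$,

$$\|x-x(\mu)\|\le\frac{1+4\kappa}\lambda\|\Psi_\mu(x)\|,\qquad \|\nabla\Psi_\mu(x)^{-1}\|\le\frac{1+4\kappa}\lambda. \tag{14}$$

The first two derivatives of $\Psi_\mu$ are moderately bounded near the path. So there is a moderate $\varrho$ such that Newton's method, with rounding, computes $x(\mu)$ to any moderate accuracy in polynomial time from any point within $\varrho$ of it. By (14), the path is also moderately Lipschitz in $\mu$.

Choose equally spaced $\mu_0=1,\dots,\mu_{2^m-1}=\epsilon/4$, with $m$ polynomially bounded, so that consecutive path points are within $\varrho/2$. Choose a small mesh width $\tau$, and put $\alpha=2^{-k}\tau$, where $2^k\ge10n2^m$. Draw $\omega$ uniformly from $\alpha\mathbb Z^n\cap[0,\tau)^n$, and define

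$$w_i=\big\lfloor(x(\mu_i)+\omega)/\tau\big\rfloor.$$

With probability at least $1-3n2^{m-k}\ge2/3$, no coordinate of any $x(\mu_i)+\omega$ is within $\alpha$ of $\tau\mathbb Z$. On this event, an $\alpha$-approximation of $x(\mu_i)$ determines $w_i$.

The circuit $S$ computes $w_{i+1}$ by Newton's method from $\tau w_i-\omega$. On input $(w,i)$, the circuit $V$ first checks that $x=\tau w-\omega$ is positive and that (14) certifies $\|x-x(\mu_i)\|\le\varrho$. It then computes $w_i$ by Newton's method and compares it with $w$.

For $\tau$ small enough, each true $w_i$ passes the first check, the starting points used by $S$ lie within the required distance, and the last grid point is an $\epsilon$-solution. Finally, $w_0$ is known because $x(1)=e$. □

**Theorem 4.6** *Fix $d\ge1$ and $\kappa\ge0$.*

*(i) If $d\le2$ or $\kappa=0$, then CP$(d,\kappa)$ is solvable in polynomial time.*

*(ii) If $d\ge3$ and $\kappa>0$, then SVL reduces to CP$(d,\kappa)$ in deterministic polynomial time, and CP$(d,\kappa)$ reduces to SVL in randomized polynomial time.*

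**Proof:** Part (ii) follows from Theorem 4.4, applied with a rational number in $(0,\min(\kappa,1)]$, and Lemma 4.5.

If $d\le2$, the problem is an LCP by Proposition 2.3, and [10] applies.

If $\kappa=0$, then $f$ is monotone and moderately Lipschitz on the box $[0,n+2]^n$. Assume $\epsilon\le1$. The ellipsoid method [13], with the usual conversion from a weak to a strong gap for Lipschitz mappings, finds in polynomial time a point $x$ of the box such that $f(x)^T(x-x')\le\epsilon$ for all $x'$ in the box. Taking $x'=e$ and using monotonicity gives $e^Tx\le n+1$. We may therefore obtain $x'$ from $x$ by increasing one coordinate by one, or by setting it to zero. These choices show that $x$ is an $\epsilon$-solution. □

**Corollary 4.7** *Suppose that CP$(3,\kappa)$ has a polynomial-time algorithm for some $\kappa>0$. Then so do the promise version of Unique-End-of-Potential-Line and the $P$-matrix LCP, with no restriction on its handicap. Moreover, subexponentially secure indistinguishability obfuscation and injective one-way functions cannot both exist.*

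**Proof:** In the promise problem of [7], circuits describe a single directed path with a known start. Membership in the path can be tested, and a computable integer potential, initially zero, increases strictly along it. The task is to find its end.

Let $w_i$ be the last vertex of potential at most $i$. A vertex and its successor suffice to verify $w_i$ and to compute $w_{i+1}$. This gives an SVL instance. The $P$-matrix LCP has a promise-preserving reduction to Unique-End-of-Potential-Line [7]. The last assertion follows from [4]. □

### 4.4 Strictly feasible starting points

We now drop the condition $f(e)=e$. A point is *feasible* if $x\ge0$ and $f(x)\ge0$, and *strictly feasible* if both inequalities are strict. The next result addresses the question of [14] for cubic mappings on which no smoothness condition is imposed.

**Theorem 4.8** *Fix a rational $\kappa\in(0,1]$.*

*(i) SVL reduces in polynomial time to finding a feasible point of a strictly feasible cubic $P_*(\kappa)$ CP. This holds even when a strictly feasible point of polynomial bit length is promised.*

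*(ii) For every $q\ge1$, there is a strictly feasible cubic $P_*(\kappa)$ CP of dimension $2q+2$ and input length polynomial in $q$ in which every feasible point has norm at least $2^{3^q}$.*

**Proof:** For a $P_*(\kappa)$ mapping $f$ and $\alpha>0$, define

$$\tilde f(x^+,x^-)=\big(\alpha e+f(x^+-x^-),\ \alpha e-f(x^+-x^-)\big).$$

Each product $u_iw_i$ in Definition 2.1 is split into $u_i^+w_i$ and $-u_i^-w_i$. This preserves the sum and does not decrease the sum of positive parts, so $\tilde f$ is $P_*(\kappa)$. Its CP is strictly feasible if $f$ has a zero, and every feasible point satisfies $\|f(x^+-x^-)\|_\infty\le\alpha$.

For (i), use $f$ from Theorem 4.4 and $\alpha=\beta\varrho/(5n)$. By (1), every feasible point has $\|x^+-x^--x^*\|\le\varrho$. Rounding $(x^*+e,e)$ gives a strictly feasible point of polynomial bit length.

For (ii), take the network with scalar input $v_0$ and equations $h_k=v_k^3+v_k-v_{k-1}$. Put

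$$H(v_q,\dots,v_0)=(h_q,\dots,h_1,\ v_q-3).$$

Formula (13), with the scalar Schur complement $dv_q>0$, shows that $H$ is $1$-factorable. It clearly has a zero. By Lemma 2.5, $f(x)=W^TH(Wx)$ is $P_*(\kappa)$.

Choose $\alpha$ of polynomial bit length so that $\|f(x)\|_\infty\le\alpha$ implies $\|H(Wx)\|_\infty\le1$. Every feasible point then gives $v_q\ge2$ and $v_{k-1}\ge v_k^3$, so $v_0\ge2^{3^q}$. The claim follows from $\|W\|\le1$ and $\|x^+-x^-\|\le\|(x^+,x^-)\|$ for $x^\pm\ge0$. □

## 5 Concluding Remarks

For LCPs, the handicap controls the known running times of IPMs. For polynomial mappings of fixed degree at least three, all positive handicaps give the same complexity up to randomized reductions. Unless SVL is tractable, a polynomial-time method must therefore use some further property of the mapping, even when it starts on the central path. Smoothness conditions such as those of [9, 14] cannot be replaced by a bound on the degree.

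The hardness results concern promise problems in which the coefficients and the accuracy are written in binary. They do not exclude running times polynomial in $1/\epsilon$ and in the magnitudes of the coefficients. They also do not decide whether sufficient LCPs can be solved in polynomial time.

Two questions remain. The first is whether the random shift in Lemma 4.5 can be removed. The second is whether some efficiently checkable algebraic condition, weaker than the known smoothness conditions, makes a substantial class of nonmonotone cubic $P_*(\kappa)$ CPs tractable.
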